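\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}

\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Adaptive Stochastic Search for Global Optimization\\ under Unknown Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{ABSTRACT}
We study black-box maximization of functions on $\R^n$ that may be non-differentiable and may have local optima at every scale. We assume that the function falls off from its maximizer at a definite rate, and that the maximizer is the only point fixed by all isometries preserving the function. Nothing about these isometries is known to the algorithm. We give a stochastic search algorithm that finds the global maximizer to accuracy $\varepsilon$ with a number of evaluations polynomial in $n$ and $\log(1/\varepsilon)$, for smooth or weakly concave objectives of bounded condition number. For Lipschitz objectives the bound is quasi-polynomial in $n$. The algorithm samples from the distribution of its own errors, which it simulates by calling itself recursively. Two lower bounds complete the result. On the same smooth class, every deterministic method needs exponentially many queries, even with exact gradients. If the symmetries fix a line rather than a point, so does every randomized method.

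\section{Introduction}

We consider the global optimization of a multimodal function of many variables that is available only through its values. Model-based stochastic search treats such problems by repeatedly sampling from a distribution and revising that distribution in light of the observed values. Examples are the cross-entropy method \cite{rubinstein}, model reference adaptive search \cite{mras}, and information-geometric optimization \cite{igo}. In the gradient-based adaptive stochastic search (GASS) of Zhou and Hu \cite{zhouhu}, the revision is a preconditioned gradient step on an expectation of the objective. Their aim was to have both the speed of a gradient method and the global reach of a random population, and their experiments locate global optima of highly multimodal functions in up to fifty dimensions. Their theorems concern the limit sets of an ordinary differential equation and the fluctuations around its equilibria. They leave open a basic question: on which multimodal problems can sampling find the global optimum efficiently, when following exact gradients cannot?

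Later work gives partial answers. Convergence of adaptive Gaussian search has been studied on convex quadratics \cite{kimura} and near local optima \cite{gissler}. Global convergence of related sampling methods is known under weak regularity and growth conditions \cite{fornasier}, but such conditions alone cannot give a cost polynomial in the dimension (see Theorem~\ref{thm:lower}(b)). Efficient global guarantees have relied on some form of convexity: star-convexity \cite{leevaliant}, uniform closeness to a convex function \cite{belloni}, or good convexity properties of the smoothed objective \cite{hazan,yi}. For functions that merely lie between two parabolas, the method of Bazarova, Beznosikov and Gasnikov \cite{bazarova} has a cost exponential in $n$. Their efficient variant needs the two curvatures to agree within a factor $1+O(1/n)$.

This paper shows that symmetry can take the place of convexity, and that the search does not need to know the symmetry. Suppose that the objective is preserved by some group of isometries whose only common fixed point is the maximizer. One rotation of order three is enough. Suppose also that the objective is smooth or weakly concave and falls off quadratically from its maximizer, and let $\kappa$ be the ratio of the two constants involved. We prove that one algorithm, the same for every group, finds the maximizer with
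\[
n^{O(\kappa^3\ln\kappa)}\,\mathrm{polylog}(1/\varepsilon)
\]
evaluations. For Lipschitz objectives with linear fall-off the first factor is $n^{O(\kappa^4\ln(n\kappa))}$. To our knowledge, these are the first subexponential bounds for these classes. We also prove that deterministic methods need $e^{\Omega(n)}$ queries on the smooth class, and that the condition on the group cannot be weakened. The resulting gap between randomized and deterministic search is of the same kind as the one known for computing volumes \cite{barany,dfk}.

Symmetry has been used in optimization in other ways. In the problems surveyed in \cite{zqw}, it permutes several global optima and the landscape has no spurious local optima. Closer to our setting, Margossian and Saul \cite{margossian} observe that the center of an even target is stationary for variational inference, and they use log-concavity to show that it is optimal. We too begin from the fact that symmetry removes bias. The work lies in locating the center without any concavity and without knowing the group. Our construction borrows the bootstrap \cite{efron}, the observation that averaging over resamples suppresses the nonlinear part of an estimator \cite{friedmanhall}, and the Gaussian gradient estimates of \cite{zhouhu,nesterov}. The algorithm is new, and we make no claim about the original GASS recursion.

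Section~\ref{sec:problem} states the assumptions, and Section~\ref{sec:alg} presents the algorithm and the reasoning behind it. Section~\ref{sec:analysis} gives the upper and lower bounds. Section~\ref{sec:examples} lists examples, and Section~\ref{sec:conclusion} concludes. Proofs are collected in the Appendix.

\section{Problem Formulation}\label{sec:problem}

Let $n\ge2$ and consider the problem
\[
x^*\in\arg\max_{x\in\R^n}H(x).
\]
We may evaluate $H$ exactly at any point of $\R^n$, and cost is measured by the number of evaluations. We are given a radius $R$ with $|x^*|\le R$, where $|\cdot|$ is the Euclidean norm. The goal is to return a point within distance $\varepsilon$ of $x^*$. Write $H^*=H(x^*)$, which is unknown, and define the gap function
\[
\psi(u)\triangleq H^*-H(x^*+u).
\]

\begin{Assumption}\label{as:reg}
For known constants $\mu>0$ and $L\ge2\mu$, one specified condition among the following holds.
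\begin{enumerate}
\item[(i)] (Smooth.) $\nabla H$ is $L$-Lipschitz, and $\psi(u)\ge\mu|u|^2$ for all $u$.
\item[(ii)] (Weakly concave.) $H(x)-\frac L2|x|^2$ is concave, and $\mu|u|^2\le\psi(u)\le M(|u|+|u|^2)$ for all $u$, where $M$ is known.
\item[(iii)] (Lipschitz.) $H$ is $L$-Lipschitz, and $\psi(u)\ge\mu|u|$ for all $u$.
\end{enumerate}
\end{Assumption}

We call $\kappa\triangleq L/\mu\ge 2$ the condition number. We put $p=2$ in cases (i) and (ii), and $p=1$ in case (iii). The last two cases allow non-differentiable objectives. All three allow infinitely many local maxima in every neighborhood of $x^*$.

A \emph{symmetry} of $H$ is an isometry $g$ of $\R^n$ with $H\circ g=H$. Since the maximizer is unique, every symmetry has the form $g(x)=x^*+U(x-x^*)$ with $U$ orthogonal.

\begin{Assumption}\label{as:sym}
The only point fixed by all symmetries of $H$ is $x^*$.
\end{Assumption}

The algorithm is told neither the symmetries nor the abstract group that they form. It uses them only through the following property, which every procedure without preferred coordinates has automatically.

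\begin{Definition}
A randomized map $\Phi:\R^n\to\R^n$ is \emph{equivariant} if $\Phi(g(y))$ has the same law as $g(\Phi(y))$ for every point $y$ and every symmetry $g$ of $H$.
\end{Definition}

Throughout, $Z,Z',Z_i$ and $W$ denote standard Gaussian vectors in $\R^n$. For a random vector $\xi$ we write $\|\xi\|_q=(E|\xi|^q)^{1/q}$, and $\|A\|_F$ is the Frobenius norm of a matrix $A$.

\section{Recursive Adaptive Stochastic Search}\label{sec:alg}

We regard a search procedure as an estimator of $x^*$: it receives a noisy observation $y=x^*+\sigma Z$ and returns a better point. We build a sequence of such estimators $\Phi_0,\Phi_1,\ldots,\Phi_T$. Each is obtained from its predecessor in two steps:
\begin{enumerate}
\item Run the predecessor on resampled inputs, to obtain an estimate $X$ and a more widely scattered candidate $X'$.
\item Move $X$ along a gradient estimate taken at $X'$.
\end{enumerate}

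Set $\beta=1$, $12$ or $\sqrt n$ in case (i), (ii) or (iii) respectively, and let
\begin{equation}\label{eq:par}
\Lambda=(128\kappa)^{1/p},\qquad \alpha=\frac1{16\Lambda^{2p}},\qquad \gamma=\frac{\alpha}{\Lambda^2},\qquad \rho=\frac{\gamma}{2\beta\Lambda^2},\qquad B=\lceil\rho^{-4}\rceil .
\end{equation}
Note that $\Lambda\ge16$. Let $v_t=n(1-\gamma)^t$, and let $T$ be the least integer with $v_T\le10^{-4}$. Given a search radius $r$, define the scales
\begin{equation}\label{eq:scales}
\sigma_t=r\rho^{\,t-T}\quad(0\le t\le T),\qquad \ell_t=\sigma_{t+1}\sqrt{v_t}\quad(0\le t<T).
\end{equation}

The gradient estimate at a point $x$ and length scale $\ell$ is denoted by $\Gamma_\ell(x)$. In cases (i) and (iii) it is the score-function estimate for a Gaussian sampling distribution,
\begin{equation}\label{eq:grad}
\Gamma_\ell(x)=\frac{\sqrt n}{L\ell^p}\cdot\frac1{n^2}\sum_{j=1}^{n^2}\Big[H\big(x+\ell Z_j/\sqrt n\big)-H(x)\Big]Z_j ,
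\end{equation}
with independent $Z_j$.

In case (ii) we use the Moreau envelope, as is customary for weakly convex problems \cite{davis}. We rely on the following result \cite{ny,protasov}: a concave function on a Euclidean ball in $\R^n$ can be maximized, to within $\tau<1/2$ times its range on the ball, using $n^{O(1)}\ln(1/\tau)$ function values. Put $K=64/\rho^2$ and draw a uniformly random orthogonal matrix $Q$. Apply such a method to the concave function
\[
w\mapsto H(x+Qw)-L|w|^2,\qquad |w|\le K\ell,
\]
with
\begin{equation}\label{eq:tau}
\tau^{-1}=32K^2\rho^{-2}\big(1+(M/L)(4+2/\ell)\big).
\end{equation}
If $\widehat w$ is the point returned, set $\Gamma_\ell(x)=4Q\widehat w/\ell$.

\begin{algorithm}[H]\caption{\textbf{The estimators $\Phi_t$ at search radius $r$}}\label{alg:inner}
Set $\Phi_0(y)=y$. For $0\le t<T$ and $s\in[1,\Lambda]$, let
\[
\Psi_{t,s}(y)=\frac1B\sum_{i=1}^B\Phi_t\Big(y+\sigma_t\sqrt{1-s^2\rho^2}\,Z_i\Big).
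\]
Every call uses fresh randomness. To compute $\Phi_{t+1}(y)$:
\begin{enumerate}
\item \emph{Estimation:} compute $X=\Psi_{t,1}(y)$.
\item \emph{Sampling:} draw $s\in[1,\Lambda]$ with density $2s/(\Lambda^2-1)$, draw $Z'$, and compute
\[
X'=\Psi_{t,s}\Big(y+\sigma_{t+1}\sqrt{s^2-1}\,Z'\Big).
\]
\item \emph{Updating:} return $X+\alpha\ell_t\,\Gamma_{\ell_t}(X')$.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[H]\caption{\textbf{Recursive Adaptive Stochastic Search}}\label{alg:outer}
\begin{enumerate}
\item \emph{Initialization:} given $0<\varepsilon<R$ and $0<\delta<1/2$, set $J=\lceil\log_2(R/\varepsilon)\rceil$, $k=\lceil4\ln(J/\delta)\rceil$, $m=0$ and $r=R$.
\item \emph{Sampling:} compute $Y_i=\Phi_T(m+rZ_i)$ independently for $i=1,\ldots,k$, using Algorithm~\ref{alg:inner} at radius $r$.
\item \emph{Updating:} if some $Y_i$ is within distance $r/3$ of more than half of $Y_1,\ldots,Y_k$, set $m$ equal to the first such point. Replace $r$ by $r/2$.
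\item \emph{Stopping:} return $m$ if $r\le\varepsilon$, and otherwise go to step 2.
\end{enumerate}
\end{algorithm}

Step 3 of Algorithm~\ref{alg:outer} is the usual multivariate median device for raising a success probability \cite{ny}.

\subsection{Derivation}

The analysis needs only the following properties of the gradient estimate.

\begin{Proposition}\label{prop:grad}
Let Assumption~\ref{as:reg} hold and let $\ell>0$. There is a function $f:\R^n\to\R$ with $\beta$-Lipschitz gradient such that, for all $u$ and for $x=x^*+\ell u$,
\begin{align}
|u|^p/\kappa\le f(u)&\le2(1+|u|^2),\label{eq:g1}\\
\big|E\,\Gamma_\ell(x)+\nabla f(u)\big|&\le\rho\,(1+|u|)^{3/2},\label{eq:g2}\\
E|\Gamma_\ell(x)|^2&\le16\,(1+|u|)^{2p-2}.\label{eq:g3}
\end{align}
Moreover, if $g(x)=x^*+U(x-x^*)$ is a symmetry of $H$, then $\Gamma_\ell(g(x))$ has the law of $U\Gamma_\ell(x)$.
\end{Proposition}

To see why an adaptive sampling distribution is needed, consider first isotropic Gaussian smoothing. By symmetry, $x^*$ is a stationary point of the smoothed objective. However, the growth condition constrains only the trace of the smoothed Hessian, and it does so only on average over scales. For instance, split $u=(a,b)$ into two halves. A smooth gap function, homogeneous of degree two and of bounded condition number, can equal $|a|^2$ on the whole cone $|b|\le2|a|$. An isotropic Gaussian centered near $x^*$ leaves this cone with exponentially small probability, so it reveals almost nothing about $b$.

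The samples must therefore be spread along the directions in which the search is still uncertain. If the current error is a Gaussian vector $AZ$, a suitable sampling distribution is a dilation of the law of $AZ$ itself. The next proposition shows that a gradient taken at such a sample is positively correlated with the error, although $f$ need not be convex or even increasing along rays.

\begin{Proposition}\label{prop:corr}
Let $f$ have a Lipschitz gradient and satisfy \eqref{eq:g1}, and let $1/2\le\|A\|_F\le1$. Let $Z$, $Z'$ and $s$ be independent, with $s$ distributed as in Algorithm~\ref{alg:inner}. Then
\[
E\Big\langle AZ,\ \nabla f\big(AZ+\sqrt{s^2-1}\,AZ'\big)\Big\rangle\ge\frac8{\Lambda^2}.
\]
\end{Proposition}

The algorithm never computes $A$. It obtains an additional error of the form $AZ'$ by perturbing the input of the previous estimator. The averaging in $\Psi_{t,s}$ makes that estimator nearly linear in its input noise, and symmetry removes the constant term. Each level thus reduces the normalized mean squared error by a fixed factor, and $O(\ln n)$ levels reduce it from $n$ to a small constant. In cases (i) and (ii) the number $2B$ of recursive calls per level does not depend on $n$, which is why the total cost is polynomial.

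\section{Convergence Analysis}\label{sec:analysis}

Fix a search radius $r$, and define the normalized risk of the $t^{th}$ estimator by
\[
\mathcal R_t\triangleq\sigma_t^{-2}\,E\big|\Phi_t(x^*+\sigma_tZ)-x^*\big|^2 .
\]
The first lemma is the only place where Assumption~\ref{as:sym} is used.

\begin{Lemma}\label{lem:unbiased}
Under Assumptions~\ref{as:reg} and~\ref{as:sym}, each $\Phi_t$ is equivariant. If $\mathcal R_t<\infty$, then $E\,\Phi_t(x^*+\sigma_tZ)=x^*$.
\end{Lemma}

The next lemma makes the linearization precise. Its error bound is in the mean-square norm and has no additional factor depending on the dimension.

\begin{Lemma}\label{lem:linear}
Let Assumptions~\ref{as:reg} and~\ref{as:sym} hold, let $t<T$, and suppose that $\mathcal R_t\le v_t$. There is a deterministic matrix $A$ with $\|A\|_F\le1$ such that, for every $s\in[1,\Lambda]$,
\[
\left\|\frac{\Psi_{t,s}(x^*+s\sigma_{t+1}W)-x^*}{\ell_t}-sAW\right\|_2\le\frac\gamma\beta .
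\]
\end{Lemma}

Together with the two propositions, this gives a geometric decrease of the risk.

\begin{Lemma}\label{lem:risk}
Under Assumptions~\ref{as:reg} and~\ref{as:sym}, $\mathcal R_t\le n(1-\gamma)^t$ for $0\le t\le T$.
\end{Lemma}

We can now state the main result.

\begin{Theorem}\label{thm:main}
Under Assumptions~\ref{as:reg} and~\ref{as:sym}, Algorithm~\ref{alg:outer} returns a point within distance $\varepsilon$ of the global maximizer with probability at least $1-\delta$. It uses at most $N_*J\ln(J/\delta)$ evaluations of $H$, where $J=\lceil\log_2(R/\varepsilon)\rceil$ and, for an absolute constant $C$,
\[
N_*=\begin{cases}
n^{C\kappa^3\ln\kappa}&\text{in case (i)},\\[2pt]
n^{C\kappa^3\ln\kappa}\,\ln\big(2+(M/L)(1+1/\varepsilon)\big)&\text{in case (ii)},\\[2pt]
n^{C\kappa^4\ln(n\kappa)}&\text{in case (iii)}.
\end{cases}
\]
\end{Theorem}

In cases (i) and (iii), the cost of halving the distance to $x^*$ does not depend on that distance, so the convergence is global and linear up to the confidence factor. The constant $C$ produced by the proof is very large. The theorem is a statement about tractability, and \eqref{eq:par} is not meant as a practical choice of parameters.

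\subsection{Necessity of Randomization and of the Symmetry Assumption}

In the following lower bounds a query may return the value of $H$ together with every derivative that exists at the query point. We say that an algorithm \emph{succeeds} if it returns a point within distance $1/2$ of $x^*$. Groups of isometries are conjugate if they differ by a change of origin and of orthonormal basis.

\begin{Theorem}\label{thm:lower}
There is an absolute constant $L_0$ with the following property. Let $\mathcal C_n$ be the class of functions on $\R^n$ that satisfy Assumption~\ref{as:reg}(i) with $\mu=1/2$ and $L=L_0$, and that have $|x^*|\le1$.
\begin{enumerate}
\item[(a)] Let $n$ be even. Suppose that a deterministic algorithm succeeds on every $H\in\mathcal C_n$ having a symmetry of order three whose only fixed point is $x^*$. Then it makes at least $\frac12e^{n/400}-1$ queries in the worst case.
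\item[(b)] Let $G$ be any group of orthogonal maps with a common nonzero fixed vector. Suppose that a randomized algorithm succeeds with probability at least $1/2$ on every $H\in\mathcal C_n$ that is invariant under a conjugate of $G$. Then it makes at least $\frac12e^{3n/8}-1$ queries in the worst case.
\end{enumerate}
\end{Theorem}

The functions in part (a) satisfy both of our assumptions with a bounded condition number. Stochastic search with function values therefore solves in polynomially many evaluations a class on which every deterministic gradient or Newton method, with any restart rule, needs exponentially many.

Part (b) and Theorem~\ref{thm:main} together classify the symmetries that help. For any group $G$ of orthogonal maps, consider the members of $\mathcal C_n$ that are invariant under an unknown conjugate of $G$. Their randomized query complexity is polynomial in $n$ if $G$ has no nonzero fixed vector, and exponential otherwise. The size of the group plays no role: a group with three elements can suffice, while the group of all rotations about an unknown axis does not.

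\section{Examples}\label{sec:examples}

The assumptions are preserved when $H$ is composed with an arbitrary unknown isometry. Each example may therefore be shifted and rotated, and the algorithm is not told which formula is in use.

\begin{enumerate}
\item[(1)] \emph{Rastrigin and Griewank functions.} These benchmarks from \cite{zhouhu} have gap functions
\[
\sum_{i=1}^n\big(u_i^2+10-10\cos2\pi u_i\big)\qquad\text{and}\qquad\frac{|u|^2}{4000}+1-\prod_{i=1}^n\cos\frac{u_i}{\sqrt i}.
\]
Both are even. They satisfy Assumption~\ref{as:reg}(i) in every dimension, with $\kappa\le397$ and $\kappa\le4002$ respectively. For the second bound, note that the product is the characteristic function of a random vector with covariance $\mathrm{diag}(1/i)$, so its Hessian has norm at most one.

\item[(2)] \emph{Local optima at every scale.} Let $\psi(u)=\sum_ih(u_i)$, where $h(z)=z^2(2+\sin(4\ln|z|))$ and $h(0)=0$. Then $h(z)\ge z^2$ and $|h''(z)|\le23$ for $z\ne0$, so $\kappa\le23$. The derivative $h'$ changes sign infinitely often near zero, and local maxima of $H$ accumulate at $x^*$.

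\item[(3)] \emph{Cyclic systems with a budget constraint.} On the hyperplane $u_0+\cdots+u_n=0$, let $\psi(u)=\sum_ih(u_i,u_{i+1})$ with indices modulo $n+1$. Here $h$ is any function with $L$-Lipschitz gradient, $h(0,0)=0$ and $h(a,b)\ge\mu(a^2+b^2)$. It need not be even. The cyclic shift fixes only the origin of the hyperplane, and the condition number is at most $L/\mu$.

\item[(4)] \emph{Non-differentiable worst-case objectives.} Let $\varphi$ be any gap function satisfying Assumption~\ref{as:reg}(i), and let $G$ be a finite orthogonal group with no nonzero fixed vector. Then $\psi(u)=\max_{U\in G}\varphi(Uu)$ satisfies Assumptions~\ref{as:reg}(ii) and~\ref{as:sym} with the same $\kappa$.
\end{enumerate}

\section{Conclusion}\label{sec:conclusion}

We have shown that an unknown symmetry with a single fixed point, together with a growth condition, removes the exponential cost of black-box global optimization. The sampling distribution that achieves this is the search's own error distribution. Randomization is essential, and so is the uniqueness of the fixed point.

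Several questions remain. Our exponent depends on $\kappa$, and we do not know whether a bound polynomial in $n$ and $\kappa$ jointly is possible. In the Lipschitz case we obtain only a quasi-polynomial bound. We also assume exact symmetry and exact values, and the algorithm evaluates $H$ far outside the current search radius. It would be interesting to relax these requirements, and to determine how much of the result holds for a non-recursive update such as GASS.

\appendix
\section{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:grad}]
\emph{Cases (i) and (iii).} Put $\bar\psi(u)=\psi(\ell u)/(L\ell^p)$. In case (i) we have $\nabla\psi(0)=0$. Hence, in both cases,
\[
|u|^p/\kappa\le\bar\psi(u)\le|u|^p,\qquad|\nabla\bar\psi(u)|\le|u|^{p-1}\quad\text{almost everywhere}.
\]
Define $f(u)=E\,\bar\psi(u+Z/\sqrt n)$. Jensen's inequality gives $f(u)\ge|u|^p/\kappa$. Also $f(u)\le|u|^p+1\le2(1+|u|^2)$, which proves \eqref{eq:g1}. We have
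\[
\nabla f(u)=E\,\nabla\bar\psi(u+Z/\sqrt n),\qquad |\nabla f(u)|\le(1+|u|)^{p-1}.
\]
In case (i) this gradient is $1$-Lipschitz. In case (iii), $\nabla^2f(u)=\sqrt n\,E[\nabla\bar\psi(u+Z/\sqrt n)Z^T]$ has operator norm at most $\sqrt n$.

The estimate \eqref{eq:grad} is the average of $n^2$ independent copies of
\[
\xi=-\sqrt n\,\big[\bar\psi(u+Z/\sqrt n)-\bar\psi(u)\big]Z .
\]
Gaussian integration by parts gives $E\xi=-\nabla f(u)$, so the left side of \eqref{eq:g2} is zero. Moreover,
\[
|\xi|\le|Z|^2\big(|u|+|Z|/\sqrt n\big)^{p-1}.
\]
Since $E|Z|^4\le3n^2$ and $E|Z|^6\le15n^3$, we obtain $E|\xi|^2\le15n^2(1+|u|)^{2p-2}$. Therefore
\[
E|\Gamma_\ell(x)|^2\le|\nabla f(u)|^2+n^{-2}E|\xi|^2\le16(1+|u|)^{2p-2}.
\]
Finally, $H(g(x)+w)=H(x+U^{-1}w)$, and $U^{-1}Z_j$ has the law of $Z_j$. This proves the statement about symmetries.

\emph{Case (ii).} Define
\[
\widetilde H(x)=\max_z\big\{H(z)-L|z-x|^2\big\},
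\]
and let $P(x)$ be the maximizer. It is unique because the function in braces is $L$-strongly concave. In fact $P(x)$ is the proximal map of the convex function $\frac12|z|^2-H(z)/L$, evaluated at $2x$. Hence $P$ is $2$-Lipschitz, and $\nabla\widetilde H(x)=2L(P(x)-x)$. Set
\[
f(u)=\frac{2\big(H^*-\widetilde H(x^*+\ell u)\big)}{L\ell^2}.
\]
Then $\nabla f(u)=-4(P(x)-x)/\ell$, which is $12$-Lipschitz in $u$. The choice $z=x^*$ gives $f(u)\le2|u|^2$. The growth condition gives
\[
f(u)\ge\frac2L\min_w\big\{\mu|w|^2+L|w-u|^2\big\}=\frac{2\mu}{\mu+L}|u|^2\ge\frac{|u|^2}\kappa .
\]
This proves \eqref{eq:g1}. Comparing the values at $z=P(x)$ and $z=x^*$, and using $H(P(x))\le H^*$, we also get $|P(x)-x|\le\ell|u|$. Thus $|\nabla f(u)|\le4|u|$.

Suppose first that $|u|\le K$. Then $P(x)$ lies in the ball of radius $K\ell$ about $x$. The range of the function maximized on that ball is at most
\[
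M(2K\ell+4K^2\ell^2)+LK^2\ell^2 .
\]
By \eqref{eq:tau}, the error in value is at most $L\rho^2\ell^2/32$. Strong concavity then gives $|x+Q\widehat w-P(x)|\le\rho\ell/4$. Hence $|\Gamma_\ell(x)+\nabla f(u)|\le\rho$ and $|\Gamma_\ell(x)|\le4|u|+\rho$.

Suppose next that $|u|>K$. Then $|\Gamma_\ell(x)|\le4K\le4|u|$, and
\[
|\Gamma_\ell(x)+\nabla f(u)|\le8|u|\le8|u|^{3/2}/\sqrt K=\rho|u|^{3/2}.
\]
So \eqref{eq:g2} and \eqref{eq:g3} hold in both situations. The statement about symmetries follows from $H(g(x)+Qw)=H(x+U^{-1}Qw)$, because $U^{-1}Q$ has the law of $Q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:corr}]
Let $F(s)=Ef(sAZ)$, so that $F'(s)=E\ip{AZ}{\nabla f(sAZ)}$. For fixed $s$, the vector
\[
W=\big(Z+\sqrt{s^2-1}\,Z'\big)/s
\]
is standard Gaussian, and $E[Z\mid W]=W/s$. Hence $E\ip{AZ}{\nabla f(sAW)}=F'(s)/s$. Averaging over $s$, the expectation in the proposition equals
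\begin{equation}\label{eq:tele}
\int_1^\Lambda\frac{F'(s)}s\cdot\frac{2s}{\Lambda^2-1}\,ds=\frac{2\big(F(\Lambda)-F(1)\big)}{\Lambda^2-1}.
\end{equation}
Put $a=\|A\|_F$. Then $E|AZ|^2=a^2$ and $E|AZ|^4=a^4+2\|A^TA\|_F^2\le3a^4$. H\"older's inequality gives
\[
E|AZ|\ge\|AZ\|_2^3/\|AZ\|_4^2\ge a/\sqrt3\ge1/4 .
\]
By \eqref{eq:g1} and $\Lambda^p=128\kappa$, we have $F(\Lambda)\ge128\cdot4^{-p}\ge8$ and $F(1)\le4$. Substituting in \eqref{eq:tele} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:unbiased}]
The map $\Phi_0$ is equivariant. Equivariance is preserved by adding isotropic Gaussian noise to the input and by averaging independent outputs. So if $\Phi_t$ is equivariant, then replacing $y$ by $g(y)$ in Algorithm~\ref{alg:inner} replaces the law of $(X,X')$ by that of $(g(X),g(X'))$. By the last statement of Proposition~\ref{prop:grad}, it replaces the law of the output by that of
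\[
g(X)+\alpha\ell_t\,U\Gamma_{\ell_t}(X')=g\big(X+\alpha\ell_t\Gamma_{\ell_t}(X')\big).
\]
Thus $\Phi_{t+1}$ is equivariant.

The law of $x^*+\sigma_tZ$ is invariant under every symmetry, and so is the law of $\Phi_t(x^*+\sigma_tZ)$. The latter has a mean when $\mathcal R_t<\infty$. Symmetries are affine, so they all fix this mean. By Assumption~\ref{as:sym}, it equals $x^*$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Define the random vector $\xi(z)=(\Phi_t(x^*+\sigma_tz)-x^*)/(\sigma_t\sqrt{v_t})$. Let $\phi(z)$ be its expectation over the internal randomness of $\Phi_t$. By hypothesis, $\|\phi(Z)\|_2\le\|\xi(Z)\|_2\le1$.

Expand $\phi=\sum_{j\ge0}\phi_j$ coordinatewise into Hermite components, which are orthogonal in the Gaussian $L^2$ space. By Lemma~\ref{lem:unbiased}, $\phi_0=0$. The component of degree one is $\phi_1(z)=Az$ for a matrix $A$ with $\|A\|_F=\|\phi_1(Z)\|_2\le1$. For $0\le\lambda\le1$ and independent $W,Z$, Mehler's formula \cite[Chapter 11]{odonnell} states that
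\[
E\big[\phi(\lambda W+\sqrt{1-\lambda^2}\,Z)\mid W\big]=\sum_{j\ge0}\lambda^j\phi_j(W).
\]
The right side differs from $\lambda AW$ by at most $\lambda^2$ in the norm $\|\cdot\|_2$.

Take $\lambda=s\rho\le1$. Since $\sigma_{t+1}=\rho\sigma_t$,
\[
\frac{\Psi_{t,s}(x^*+s\sigma_{t+1}W)-x^*}{\ell_t}=\frac1\rho\cdot\frac1B\sum_{i=1}^B\xi_i\big(\lambda W+\sqrt{1-\lambda^2}\,Z_i\big),
\]
where the $\xi_i$ are independent copies of $\xi$. Given $W$, the summands are independent and identically distributed. Each has unconditional second moment at most one. Their average therefore differs from its conditional mean by at most $B^{-1/2}\le\rho^2$ in the norm $\|\cdot\|_2$. The total error is at most
\[
(\lambda^2+\rho^2)/\rho\le2\Lambda^2\rho=\gamma/\beta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:risk}]
We have $\mathcal R_0=n=v_0$. Assume that $\mathcal R_t\le v_t$. Let $A$ be the matrix of Lemma~\ref{lem:linear}, and let $f$ be the function of Proposition~\ref{prop:grad} for $\ell=\ell_t$.

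Run $\Phi_{t+1}$ on the input $y=x^*+\sigma_{t+1}Z$. The input of $\Psi_{t,s}$ in step 2 is then $x^*+s\sigma_{t+1}W$, where $W=(Z+\sqrt{s^2-1}\,Z')/s$ is standard Gaussian given $s$. Lemma~\ref{lem:linear} yields
\[
\frac{X-x^*}{\ell_t}=AZ+N,\qquad u\triangleq\frac{X'-x^*}{\ell_t}=sAW+N',\qquad\|N\|_2,\ \|N'\|_2\le\frac\gamma\beta .
\]
In particular $\|1+|u|\|_2\le\Lambda+2\le2\Lambda$. Write $\Gamma=\Gamma_{\ell_t}(X')$. By \eqref{eq:g3} and \eqref{eq:par},
\begin{equation}\label{eq:second}
\alpha^2E|\Gamma|^2\le16\alpha^2(2\Lambda)^{2p-2}\le64\alpha^2\Lambda^{2p-2}=4\gamma .
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
\|AZ+\alpha\Gamma\|_2\le1-2\gamma .
\end{equation}
If $\|A\|_F<1/2$, the left side is at most $1/2+2\sqrt\gamma$ by \eqref{eq:second}, and the claim holds because $\gamma<1/64$.

Suppose that $\|A\|_F\ge1/2$. Given $X'$, the estimate $\Gamma$ is independent of $Z$. By \eqref{eq:g2} and the Lipschitz bound on $\nabla f$,
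\[
E\ip{AZ}{\Gamma}\le-E\ip{AZ}{\nabla f(sAW)}+\beta\,E\big[|AZ|\,|N'|\big]+\rho\,E\big[|AZ|(1+|u|)^{3/2}\big].
\]
The first term is at most $-8/\Lambda^2$ by Proposition~\ref{prop:corr}. The second is at most $\gamma$ by the Cauchy--Schwarz inequality. By H\"older's inequality, the third is at most
\[
\rho\,\|AZ\|_4\,\|1+|u|\|_2^{3/2}\le3^{1/4}(2\Lambda)^{3/2}\rho\le4\Lambda^2\rho\le2\gamma .
\]
Since $3\gamma\le4/\Lambda^2$, we conclude that $E\ip{AZ}{\Gamma}\le-4/\Lambda^2$. Together with \eqref{eq:second}, this gives
\[
E|AZ+\alpha\Gamma|^2\le1-8\alpha/\Lambda^2+4\gamma=1-4\gamma,
\]
which implies \eqref{eq:claim}.

Finally, $(\Phi_{t+1}(y)-x^*)/\ell_t=AZ+\alpha\Gamma+N$. By \eqref{eq:claim} and $\beta\ge1$, the norm $\|\cdot\|_2$ of this vector is at most $1-\gamma$. As $\ell_t^2=\sigma_{t+1}^2v_t$, we obtain $\mathcal R_{t+1}\le(1-\gamma)^2v_t\le v_{t+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
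Condition on the history up to the start of an iteration of Algorithm~\ref{alg:outer}, and suppose that $|m-x^*|\le r$. This holds in the first iteration. Put $h=(m-x^*)/r$. The density of $N(m,r^2I)$ relative to $N(x^*,r^2I)$ has $L^2$ norm $e^{|h|^2/2}\le e^{1/2}$ under the latter law. Since $\sigma_T=r$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:risk} give
\[
E|Y_i-x^*|\le e^{1/2}\,r\sqrt{\mathcal R_T}\le e^{1/2}\,r/100 .
\]
Call $Y_i$ good if $|Y_i-x^*|\le r/6$. By Markov's inequality, each $Y_i$ is good with probability at least $0.9$. By Hoeffding's inequality, more than half are good except with probability $e^{-0.32k}\le\delta/J$.

In that event every good point qualifies in step 3. Every point that qualifies is within $r/3$ of a good point, and hence within $r/2$ of $x^*$. So the bound $|m-x^*|\le r$ also holds after $r$ is halved. The algorithm stops after $J$ iterations, and a union bound proves the first statement.

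One call of $\Phi_{t+1}$ makes $2B$ calls of $\Phi_t$ and computes one gradient estimate. Hence one call of $\Phi_T$ computes at most $(2B)^T$ gradient estimates. By \eqref{eq:par},
\[
T\le1+\gamma^{-1}\ln(10^4n)=O\big(\kappa^{2+2/p}\ln n\big),\qquad\ln(2B)=O\big(\ln(\beta\kappa)\big).
\]
In cases (i) and (iii), a gradient estimate costs $n^2+1$ evaluations. In case (ii) it costs $n^{O(1)}\ln(1/\tau)$. Every length scale used satisfies $\ell_t\ge\varepsilon/100$, because $\sigma_{t+1}\ge r>\varepsilon$ and $v_t>10^{-4}$ for $t<T$. Thus
\[
\ln(1/\tau)=O\Big(\ln\kappa+\ln\big(2+(M/L)(1+1/\varepsilon)\big)\Big).
\]
Multiplying by the $Jk$ calls of $\Phi_T$ gives the stated bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use the standard method of answering all queries from one fixed function \cite{ny}, here $H_0(x)=-|x|^2-1$. We count the returned point as a query, which accounts for the term $-1$ in both bounds.

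For a uniform unit vector $y$ in $\R^d$ and a fixed unit vector $w$, we have $P(\ip yw\ge c)\le e^{-dc^2/2}$ for $c\ge 0$ \cite[Lemma 2.2]{ball}. If $|x-y|\le1/2$, then $x\ne0$ and $\ip{x/|x|}y\ge\sqrt3/2$. Hence, for every fixed $x\in\R^n$,
\begin{equation}\label{eq:cap}
P\big(|x-y|\le1/2\big)\le e^{-3n/8}.
\end{equation}
Fix a smooth function $\theta:\R\to[0,1]$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. For a unit vector $y$, put $D(u)=2\ip yu+2$. Then
\begin{equation}\label{eq:D}
|u|^2+D(u)=-H_0(y+u)=|y+u|^2+|y|^2\ge|u|^2/2 .
\end{equation}

\emph{Part (b).} Let $H_y(y+u)=-\psi_y(u)$, where
\[
\psi_y(u)=|u|^2+\theta(4|u|)D(u).
\]
The value $\psi_y(u)$ is a convex combination of $|u|^2$ and \eqref{eq:D}. So $\psi_y(u)\ge|u|^2/2$, and $\psi_y(0)=0$. The derivatives of $\theta(4|u|)$ are supported in $1/8\le|u|\le1/4$. There its gradient and Hessian, as well as $D$ and $\nabla D$, are bounded by absolute constants. Thus $H_y\in\mathcal C_n$ for a suitable $L_0$, with maximizer $y$.

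The function $\psi_y$ is invariant under all orthogonal maps that fix $y$, so $H_y$ is invariant under a conjugate of $G$. Moreover, $H_y=H_0$ outside the ball of radius $1/4$ about $y$.

Fix the random choices of the algorithm, and let $x_1,\ldots,x_N$ be its queries when the answers come from $H_0$, where $N$ is its query budget. If all are farther than $1/2$ from $y$, then the run on $H_y$ is identical and fails. For uniform $y$, \eqref{eq:cap} bounds the success probability by $Ne^{-3n/8}$. Averaging over the random choices of the algorithm gives $N\ge\frac12e^{3n/8}$.

\emph{Part (a).} Suppose that the algorithm has a budget of $N\le\frac12e^{n/400}$ queries, and let $x_1,\ldots,x_N$ be its queries when the answers come from $H_0$. By \eqref{eq:cap}, there is a unit vector $y$ with $|x_i-y|>1/2$ for all $i$. Put $u_i=x_i-y$ and $w_i=u_i/|u_i|$.

Let $S$ be a uniformly random orthogonal conjugate of a fixed orthogonal matrix whose square is $-I$. Such matrices exist because $n$ is even. Each $Sw_i$ is a uniform unit vector in the orthogonal complement of $w_i$. Therefore
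\[
P\Big(\max_{i,j}|\ip{w_j}{Sw_i}|>0.1\Big)\le2N^2e^{-(n-1)/200}<1 .
\]
Fix $S$ for which this maximum is at most $0.1$, and set $U=-\frac12I+\frac{\sqrt3}2S$. Then $U$ is orthogonal, $U^3=I$, and $U$ has no nonzero fixed vector. Furthermore,
\begin{equation}\label{eq:sep}
\ip{w_j}{U^{\pm1}w_i}\le0.6\qquad\text{for all }i,j .
\end{equation}

Define the closed convex set $\mathcal K=\{z:\ip z{w_i}\le0.9\text{ for all }i\}$. Let $\chi(0)=0$, and for $u\neq0$ let
\[
\chi(u)=\theta(4|u|)\;\theta\Big(200\,\mathrm{dist}\big(u/|u|,\mathcal K\big)^2\Big).
\]
Since $\mathrm{dist}(w_i,\mathcal K)\ge0.1$ and $|u_i|>1/2$, we have $\chi=1$ in a neighborhood of each $u_i$. If $\chi(u)>0$, then $u$ makes an angle of at most $\arccos0.9$ with some $w_i$. As $\cos(2\arccos0.9)=0.62$, it follows from \eqref{eq:sep} that at most one of $\chi(u)$, $\chi(Uu)$, $\chi(U^2u)$ is nonzero at any point. Now set
\[
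\psi(u)=|u|^2+\sum_{j=0}^2\chi(U^ju)\,D(U^ju),\qquad H(y+u)=-\psi(u).
\]
This function is invariant under $u\mapsto Uu$, and $\psi(0)=0$. At each point at most one term of the sum is nonzero, so \eqref{eq:D} gives $\psi(u)\ge|u|^2/2$ as in part (b).

It remains to check smoothness. The squared distance to a closed convex set has a $2$-Lipschitz gradient, whatever the dimension and the number of faces. Also $\mathrm{dist}(z,\mathcal K)\le|z|$, because $0\in\mathcal K$. By the chain rule, $|\nabla\chi(u)|\le C'/|u|$, and the local Lipschitz constant of $\nabla\chi$ at $u$ is at most $C'/|u|^2$, for an absolute constant $C'$. On the support of $\chi$ we have $|u|\ge1/8$, so $|D(u)|\le18|u|$, while $|\nabla D|=2$. The product rule shows that $\nabla(\chi D)$ is Lipschitz with an absolute constant. Thus $H\in\mathcal C_n$ once $L_0$ is large enough, and $H$ has a symmetry of order three that fixes only $x^*=y$.

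By \eqref{eq:D}, $H=H_0$ in a neighborhood of every $x_i$. The algorithm therefore makes the same queries on $H$ as on $H_0$, and returns a point farther than $1/2$ from $x^*$.
\end{proof}

\end{document}
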